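\documentclass[conference, 10pt, letterpaper, onecolumn]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath, amssymb, amsthm, mathtools}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\bvec}[1]{\boldsymbol{#1}}

\begin{document}

\title{A Short Proof of the Sharp Bounds Between Two \\ R\'{e}nyi Entropies of Positive Orders on a Finite Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among the $n$-dimensional probability vectors with a given R\'{e}nyi entropy of order $\alpha \in (0, \infty]$, the R\'{e}nyi entropy of any other order $\beta \in (0, \infty]$ is known to take its extreme values at two explicit vectors.
This note gives a short, self-contained proof of this fact and of its $\ell_{\alpha}$-norm form, as stated by Sakai and Iwata.
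The proof compares a sorted vector with an extremal vector coordinate by coordinate, through one function of one variable, and adds up the $n$ resulting inequalities.
It treats both bounds at once, includes the orders $1$ and $\infty$, and yields uniqueness and the cases of equality.
\end{abstract}

\section{Introduction}

R\'{e}nyi entropies of different orders appear in different coding and guessing problems, so it is useful to know exactly how one of them constrains another.
For an integer $n \ge 2$, let $\Delta_{n}$ be the set of vectors $\bvec{p} = (p_{1}, \dots, p_{n})$ whose coordinates are nonnegative and sum to $1$.
Write $\| \bvec{p} \|_{\alpha} \coloneqq ( \sum_{i} p_{i}^{\alpha} )^{1/\alpha}$ for $0 < \alpha < \infty$, and $\| \bvec{p} \|_{\infty} \coloneqq \max_{i} p_{i}$.
The R\'{e}nyi entropy \cite{renyi} of $\bvec{p} \in \Delta_{n}$ is
\begin{align}
H_{\alpha}( \bvec{p} )
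\coloneqq
\begin{cases}
\frac{ \alpha }{ 1 - \alpha } \ln \| \bvec{p} \|_{\alpha}
& \text{if } \alpha \in (0, 1) \cup (1, \infty) , \\
- \sum_{i} p_{i} \ln p_{i}
& \text{if } \alpha = 1 , \\
- \ln \| \bvec{p} \|_{\infty}
& \text{if } \alpha = \infty ,
\end{cases}
\label{def:Renyi}
\end{align}
where $0 \ln 0 = 0$.
The extremal vectors come from the two families
\begin{align}
\bvec{v}_{n}( s )
& \coloneqq
\big( 1 - (n-1) s, \, s, \, \dots, \, s \big)
&& \text{for } s \in [0, 1/n] ,
\label{def:v} \\
\bvec{w}_{n}( s )
& \coloneqq
\big( \min\{ s, \max\{ 0, 1 - (i-1) s \} \} \big)_{i=1}^{n}
&& \text{for } s \in [1/n, 1] .
\label{def:w}
\end{align}
Thus $\bvec{w}_{n}( s )$ consists of $\lfloor 1/s \rfloor$ copies of $s$, then the remaining mass if there is any, and then zeros.
Both vectors are \emph{sorted}, meaning that their coordinates are nonincreasing.

These families give the sharp bounds between $H_{1}$ and $H_{\infty}$, found by Kovalevsky \cite{kovalevsky}, Tebbe and Dwyer \cite{tebbe}, and Feder and Merhav \cite{feder}, and those between $H_{1}$ and $H_{2}$, found by Harremo\"{e}s and Tops{\o}e \cite{topsoe}.
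Several proofs exist for general orders.
Berry and Sanders \cite{berry} treated a class of entropies that covers all finite positive orders.
They solve the three-variable problem by implicit differentiation and a case analysis, and then apply the solution to every triple of coordinates of an optimizer.
C\^{\i}rtoaje's related equal variable theorem \cite{cirtoaje} also starts from three variables.
Harremo\"{e}s \cite{harremoes} gave a topological proof based on generalized Vandermonde determinants and oriented boundaries of simplices.
Sakai and Iwata \cite[Theorems~1 and~2]{sakai} stated the result for all orders in $(0, \infty]$, in the form considered here.
They move $\bvec{p}$ to each extremal vector by a separate sequence of constrained deformations, use majorization for the order $\infty$, and rely on \cite{part1} for the order $1$ and for an inequality between generalized logarithms.

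The analytic device used below is classical: one subtracts multiples of the constrained functions from the objective function so as to match a known pattern of signs.
It belongs to the theory of sign changes of Karlin and Novikoff \cite{karlin}, and Eskenazis, Nayar, and Tkocz \cite[Lemma~11]{ent} use the same two-point interpolation to compare moments of densities.
The argument closest to ours is that of Brady \cite[Theorems~3.2 and~5.2]{brady}, who counts sign changes to show that vectors with blocks of equal coordinates are extremal when the first few integer power sums are fixed.
His case of two fixed power sums corresponds to $\alpha = 2$ without the nonnegativity constraint, so that the zeros of $\bvec{w}_{n}( \cdot )$ do not arise.

The contribution of this note is a direct proof of \cite[Theorems~1 and~2]{sakai} along these lines, given in Section~\ref{sect:proof}.
Lemma~\ref{lem:blocks} observes that both families produce the same three-block pattern when compared with any other sorted vector.
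Lemma~\ref{lem:crossing} turns this pattern into an entropy inequality, from which Theorems~\ref{th:norm} and~\ref{th:Renyi} are read off.
The proof needs no optimizer, deformation, induction, or limit in the order.
It uses only one-variable calculus.

\section{Extremality by Coordinatewise Comparison}
\label{sect:proof}

Fix $n \ge 2$.
The following definition lets us handle the two families together.

\begin{definition}
An ordered pair $(\bvec{x}, \bvec{y})$ of distinct sorted vectors in $\Delta_{n}$ is \emph{admissible} if $\bvec{y}$ has the form \eqref{def:v} or $\bvec{x}$ has the form \eqref{def:w}.
\end{definition}

\begin{lemma}
\label{lem:blocks}
Let $(\bvec{x}, \bvec{y})$ be admissible.
Let $j$ be the first index with $x_{j} \ge y_{j}$, let $k$ be the last index with $x_{k} > y_{k}$, and put $a \coloneqq y_{k}$ and $b \coloneqq x_{j}$.
Then $j \le k$, $a < b$, and
\begin{align}
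& b \le x_{i} < y_{i}
&& \text{for } i < j ,
\label{eq:block1} \\
& a \le y_{i} \le x_{i} \le b
&& \text{for } j \le i \le k ,
\label{eq:block2} \\
& x_{i} \le y_{i} \le a
&& \text{for } i > k .
\label{eq:block3}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:blocks}]
The vectors are distinct and have equal sums, so $k$ exists, $j \le k$, and $a = y_{k} < x_{k} \le x_{j} = b$.
Since both vectors are sorted, the choice of $j$ and $k$ gives every stated inequality except $y_{i} \le x_{i}$ for $j < i < k$.
Take such an $i$.
If $\bvec{y}$ has the form \eqref{def:v}, then $y_{i} = y_{k} < x_{k} \le x_{i}$ because $i \ge 2$.
If $\bvec{x}$ has the form \eqref{def:w}, then $x_{k} > 0$ forces $x_{1} = \dots = x_{k-1}$, and so $y_{i} \le y_{j} \le x_{j} = x_{i}$.
\end{IEEEproof}

To write the entropies as sums over coordinates, define for $0 < \gamma < \infty$
\begin{align}
f_{\gamma}( t )
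\coloneqq
\frac{ t^{\gamma} - t }{ \gamma (1 - \gamma) }
\quad (\gamma \neq 1) ,
\qquad
f_{1}( t )
\coloneqq
- t \ln t .
\end{align}
Each $f_{\gamma}$ is continuous for $t \ge 0$ and satisfies $f_{\gamma}''( t ) = - t^{\gamma - 2}$ for $t > 0$.
The sum $\sum_{i} f_{\gamma}( p_{i} )$ is a multiple of the Tsallis entropy \cite{tsallis}.
It equals $H_{1}( \bvec{p} )$ if $\gamma = 1$ and $( e^{(1-\gamma) H_{\gamma}( \bvec{p} )} - 1 ) / ( \gamma (1 - \gamma) )$ otherwise, so it is a strictly increasing function of $H_{\gamma}( \bvec{p} )$.

\begin{lemma}
\label{lem:crossing}
Let $(\bvec{x}, \bvec{y})$ be admissible and let $0 < \alpha < \beta \le \infty$.
If $H_{\alpha}( \bvec{x} ) \ge H_{\alpha}( \bvec{y} )$, then $H_{\beta}( \bvec{x} ) > H_{\beta}( \bvec{y} )$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:crossing}]
Take $j, k, a, b$ from Lemma~\ref{lem:blocks}.
For finite $\gamma$, the number $d_{\gamma} \coloneqq \sum_{i} ( f_{\gamma}( x_{i} ) - f_{\gamma}( y_{i} ) )$ has the sign of $H_{\gamma}( \bvec{x} ) - H_{\gamma}( \bvec{y} )$.
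In particular, $d_{\alpha} \ge 0$.

\emph{Case (i): $\beta < \infty$.}
Put
\begin{align}
\phi( t )
\coloneqq
f_{\beta}( t ) - \lambda f_{\alpha}( t ) - \mu t ,
\qquad \text{so that} \qquad
\phi''( t )
=
t^{\alpha - 2} ( \lambda - t^{\beta - \alpha} ) .
\label{def:phi}
\end{align}
If $a > 0$, choose $\lambda$ and $\mu$ so that $\phi'( a ) = \phi'( b ) = 0$.
This gives $\lambda = ( f_{\beta}'( a ) - f_{\beta}'( b ) ) / ( f_{\alpha}'( a ) - f_{\alpha}'( b ) )$, which is positive because $f_{\alpha}'$ and $f_{\beta}'$ strictly decrease.
By \eqref{def:phi}, $\phi'$ first strictly increases and then strictly decreases.
If $a = 0$, take $\lambda = 0$ and $\mu = f_{\beta}'( b )$, so that $\phi'$ strictly decreases and vanishes at $b$.
In either case, $\phi'$ is positive on $(a, b)$ and negative on $(0, a) \cup (b, 1)$.
Hence
\begin{align}
\phi \text{ decreases on } [0, a] , \text{ strictly increases on } [a, b] , \text{ and decreases on } [b, 1] .
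\label{eq:shape}
\end{align}
By \eqref{eq:block1}--\eqref{eq:block3}, it follows that $\phi( x_{i} ) \ge \phi( y_{i} )$ for every $i$, with strict inequality for $i = k$.
On summing over $i$, the terms in $\mu$ cancel and we obtain $d_{\beta} > \lambda d_{\alpha} \ge 0$.

\emph{Case (ii): $\beta = \infty$.}
We must show that $x_{1} < y_{1}$, that is, $j > 1$.
Suppose that $j = 1$.
Some index has $x_{i} < y_{i}$, and it must lie in the block \eqref{eq:block3}, so $a > 0$.
The function $\psi( t ) \coloneqq f_{\alpha}'( a ) \, t - f_{\alpha}( t )$ is strictly convex with its minimum at $a$.
By \eqref{eq:block2} and \eqref{eq:block3}, $\psi( x_{i} ) \ge \psi( y_{i} )$ for every $i$, with strict inequality for $i = k$.
Summing gives $d_{\alpha} < 0$, a contradiction.
\end{IEEEproof}

Consequently, if $(\bvec{x}, \bvec{y})$ is admissible and $H_{\alpha}( \bvec{x} ) = H_{\alpha}( \bvec{y} )$ for some $\alpha \in (0, \infty]$, then
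\begin{align}
H_{\beta}( \bvec{x} ) > H_{\beta}( \bvec{y} )
\quad \text{for } \beta \in (\alpha, \infty] ,
\qquad
H_{\beta}( \bvec{x} ) < H_{\beta}( \bvec{y} )
\quad \text{for } \beta \in (0, \alpha) .
\label{eq:sign}
\end{align}
The first assertion is Lemma~\ref{lem:crossing}, and the second is its contrapositive with the two orders exchanged.
It remains to match a given entropy within each family.

\begin{lemma}
\label{lem:match}
For $\bvec{p} \in \Delta_{n}$ and $\alpha \in (0, \infty]$, exactly one $p_{v} \in [0, 1/n]$ and exactly one $p_{w} \in [1/n, 1]$ satisfy
\begin{align}
H_{\alpha}( \bvec{v}_{n}( p_{v} ) )
=
H_{\alpha}( \bvec{p} )
=
H_{\alpha}( \bvec{w}_{n}( p_{w} ) ) .
\label{eq:match}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:match}]
Each family is a continuous path between $(1, 0, \dots, 0)$ and $(1/n, \dots, 1/n)$.
The continuous function $H_{\alpha}$ takes its minimum and maximum on $\Delta_{n}$ at these two points.
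This is clear for $\alpha = \infty$, and for finite $\alpha$ concavity gives $0 \le \sum_{i} f_{\alpha}( p_{i} ) \le n f_{\alpha}( 1/n )$.
Existence therefore follows from the intermediate value theorem.

Different parameters in one family give different vectors $\bvec{x}$ and $\bvec{y}$, and then both $(\bvec{x}, \bvec{y})$ and $(\bvec{y}, \bvec{x})$ are admissible.
If $H_{\alpha}( \bvec{x} ) = H_{\alpha}( \bvec{y} )$, applying \eqref{eq:sign} to both pairs gives a contradiction.
\end{IEEEproof}

We now obtain the two theorems of \cite{sakai}, together with their cases of equality.

\begin{theorem}
\label{th:norm}
Let $n \ge 2$, $\bvec{p} \in \Delta_{n}$, and $\alpha \in (0, 1) \cup (1, \infty]$.
Exactly one $p_{v} \in [0, 1/n]$ and exactly one $p_{w} \in [1/n, 1]$ satisfy $\| \bvec{v}_{n}( p_{v} ) \|_{\alpha} = \| \bvec{p} \|_{\alpha} = \| \bvec{w}_{n}( p_{w} ) \|_{\alpha}$.
For these parameters,
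\begin{align}
\| \bvec{v}_{n}( p_{v} ) \|_{\beta} \le \| \bvec{p} \|_{\beta} & \le \| \bvec{w}_{n}( p_{w} ) \|_{\beta}
&& \text{if } \min\{ 1, \alpha \} < \beta < \max\{ 1, \alpha \} ,
\label{ineq:norm1} \\
\| \bvec{w}_{n}( p_{w} ) \|_{\beta} \le \| \bvec{p} \|_{\beta} & \le \| \bvec{v}_{n}( p_{v} ) \|_{\beta}
&& \text{if } 0 < \beta < \min\{ 1, \alpha \} \text{ or } \max\{ 1, \alpha \} < \beta \le \infty .
\label{ineq:norm2}
\end{align}
Each inequality is strict unless $\bvec{p}$ is a rearrangement of the vector with which it is compared.
\end{theorem}

\begin{theorem}
\label{th:Renyi}
Let $n \ge 2$, $\bvec{p} \in \Delta_{n}$, and $\alpha \in (0, \infty]$.
Exactly one $p_{v} \in [0, 1/n]$ and exactly one $p_{w} \in [1/n, 1]$ satisfy \eqref{eq:match}.
For these parameters,
\begin{align}
H_{\beta}( \bvec{w}_{n}( p_{w} ) ) \le H_{\beta}( \bvec{p} ) & \le H_{\beta}( \bvec{v}_{n}( p_{v} ) )
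&& \text{if } 0 < \beta < \alpha ,
\label{ineq:Renyi1} \\
H_{\beta}( \bvec{v}_{n}( p_{v} ) ) \le H_{\beta}( \bvec{p} ) & \le H_{\beta}( \bvec{w}_{n}( p_{w} ) )
&& \text{if } \alpha < \beta \le \infty .
\label{ineq:Renyi2}
\end{align}
Each inequality is strict unless $\bvec{p}$ is a rearrangement of the vector with which it is compared.
\end{theorem}

\begin{IEEEproof}[Proof of Theorems~\ref{th:norm} and~\ref{th:Renyi}]
By symmetry, assume that $\bvec{p}$ is sorted, and take $p_{v}$ and $p_{w}$ from Lemma~\ref{lem:match}.
Each of the pairs $( \bvec{p}, \bvec{v}_{n}( p_{v} ) )$ and $( \bvec{w}_{n}( p_{w} ), \bvec{p} )$ is admissible unless its two members coincide.
Hence \eqref{eq:sign} gives Theorem~\ref{th:Renyi}.

By \eqref{def:Renyi}, $\| \cdot \|_{\gamma}$ is a strictly increasing function of $H_{\gamma}$ for $0 < \gamma < 1$, and a strictly decreasing one for $1 < \gamma \le \infty$.
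So for $\alpha \neq 1$, equality of the $\ell_{\alpha}$-norms is equivalent to \eqref{eq:match}.
Moreover, \eqref{ineq:Renyi1} becomes \eqref{ineq:norm2} if $\beta < 1$ and \eqref{ineq:norm1} if $\beta > 1$, while \eqref{ineq:Renyi2} becomes \eqref{ineq:norm1} if $\beta < 1$ and \eqref{ineq:norm2} if $\beta > 1$.
This is Theorem~\ref{th:norm}.
\end{IEEEproof}

\begin{remark}
\upshape
The argument is not special to power functions: it also gives the inequalities of Berry and Sanders \cite[Theorem~1]{berry} for functions that are continuous at the endpoints.
Let $f$ and $g$ be continuous on $[0, 1]$ and continuously differentiable on $(0, 1)$.
Assume that $g$ is strictly concave and that $f' = h \circ g'$ with $h$ strictly concave; the other cases in \cite{berry} follow by changing the signs of $f$ and $g$.
If $(\bvec{x}, \bvec{y})$ is admissible and $\sum_{i} g( x_{i} ) = \sum_{i} g( y_{i} )$, then $\sum_{i} f( x_{i} ) > \sum_{i} f( y_{i} )$.

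Indeed, Case~(ii) with $g$ in place of $f_{\alpha}$ shows that $j > 1$, so $b < 1$ by \eqref{eq:block1}.
Also $a > 0$, since otherwise $g( t ) - g'( b ) \, t$ would satisfy \eqref{eq:shape} and give $\sum_{i} g( x_{i} ) > \sum_{i} g( y_{i} )$.
Let $u \mapsto \lambda u + \mu$ be the line that agrees with $h$ at $g'( a )$ and $g'( b )$.
By the strict concavity of $h$, the function $\phi( t ) = f( t ) - \lambda g( t ) - \mu t$ satisfies \eqref{eq:shape}, and we sum as in Case~(i).
\end{remark}

\section{Conclusion}

For probability vectors on a finite set, the sharp bounds between two R\'{e}nyi entropies of distinct positive orders rest on two facts.
The coordinates of an admissible pair fall into the three blocks of Lemma~\ref{lem:blocks}, and the function \eqref{def:phi} can be made monotone in the appropriate direction on each block.
For the order $\infty$, a tangent line replaces the two-point interpolation.
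Since Theorems~\ref{th:norm} and~\ref{th:Renyi} hold in the same ranges as in \cite{sakai}, the applications given there to conditional entropies and uniformly focusing channels carry over unchanged.

\end{document}
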